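# Subdifferential Characterization of Convexity along a Cone: the Codimension One Threshold

Claude

*Autonomous unpublished manuscript*

Let $f:\mathbb R^n\to\mathbb R$ be continuous and let $D$ be a symmetric cone of directions. If $D$ contains a conical $C^1$ hypersurface, then $f$ is convex along $D$ exactly when its Clarke subdifferential $\partial f$ is monotone along $D$. If $D$ is such a hypersurface, quasimonotonicity of $\partial f$ along $D$ implies quasiconvexity of $f$ along $D$. Both statements fail, even for locally Hölder functions, for every nonempty cone of zero $(n-1)$-dimensional measure. In particular, for continuous functions of $m\times k$ matrices with $m,k\ge2$, rank-one monotonicity of $\partial f$ characterizes rank-one convexity if and only if $m=k=2$.

## 1. Introduction

Convexity is checked one line at a time, and so is monotonicity. One may therefore ask whether the link between them respects directions: if the Clarke subdifferential is monotone along some prescribed directions, must the function be convex along them? Separate convexity and rank-one convexity [7, 14] are the standard cases. When all directions are available, the answer is positive by results of Clarke [5], Poliquin [16] and Correa-Jofré-Thibault [6]. Aussel-Corvellec-Lassonde [2] and Luc [13], extending work of Hassouni [11], obtained the parallel theorem for quasiconvex lower semicontinuous functions, and [2] derives the convex case from it by linear perturbation. Later papers enlarge the class of subdifferentials [3] or reduce the number of perturbations [12].

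For locally Lipschitz functions any set of directions will do, because Lebourg's mean value theorem supplies subgradients on the line under study. Beyond that class one has Zagrodny's approximate theorem [20], which supplies them only near the line. The direction of the offending pair found in [2] is thus known only approximately, and that method requires an open set of directions. Convexity on a given segment has been studied through upper subderivatives [21] and through subdifferentials relative to the segment [19]. We know of no earlier answer to our question for non-Lipschitz functions and sets of directions with empty interior.

We show that, for continuous functions on $\mathbb R^n$, the open set can be thinned by exactly one dimension. Along any conical $C^1$ hypersurface, flat or curved, quasimonotonicity implies quasiconvexity (Theorem 4.1). Along any cone containing such a hypersurface, monotonicity is equivalent to convexity (Theorem 4.3). The idea is to produce a curve carrying many subgradients and to slide the vertex of the cone along it. The moving cones sweep out an open set, and almost every one of them contains an exact mean value point.

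In the other direction, let $D$ be a cone of zero $(n-1)$-dimensional measure. We approximate any Lipschitz function uniformly by continuous functions $f$ such that no two points of $\operatorname{dom}\partial f$ differ by a vector of $D$ (Theorem 5.1). The monotonicity test along $D$ then has no pair to examine.

Together these results settle the convex question for all semialgebraic cones, and the quasiconvex one for those of pure dimension (Corollary 5.2). They also show that the smallest cones which test ordinary convexity or quasiconvexity of continuous functions have dimension $n-1$ (Corollary 5.3).

Several tools are borrowed. The curve comes from De Giorgi's minimizing movements (see [1, 8]), with a friction term of the kind used for rate-independent systems [15]. Aiming each new subgradient at the previous one is the device of [2]. The counterexample uses Lipschitz envelopes and the classical construction of an increasing function with infinite derivative on a null set. For the smaller proximal subdifferential, very sparse domains are known already in one variable [4, 10].

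## 2. Convexity and monotonicity along a cone

We work in Euclidean $\mathbb R^n$ with $n\ge2$. Open balls are written $B(x,r)$, and $\mathcal H^s$ is Hausdorff measure. A *cone* is a set $D\subset\mathbb R^n\setminus\{0\}$ with $\lambda D=D$ for every real $\lambda\ne0$. A *hypersurface cone* is a nonempty cone which is an embedded $C^1$ submanifold of dimension $n-1$. Its tangent spaces satisfy $h\in T_hD=T_{\lambda h}D$.

A function is *$D$-convex* (*$D$-quasiconvex*) if it is convex (quasiconvex) on each line with direction in $D$. For a continuous function these properties pass from $D$ to its closure in $\mathbb R^n\setminus\{0\}$.

A multi-valued operator $A$ is *$D$-monotone* if, whenever $v-u\in D$, $u^*\in A(u)$ and $v^*\in A(v)$,
$$\langle v^*-u^*,v-u\rangle\ge0 .$$
It is *$D$-quasimonotone* if, for the same data,
$$\langle u^*,v-u\rangle>0\implies\langle v^*,v-u\rangle\ge0 .$$

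**Proposition 2.1.** *Let $D$ be a cone.*

(i) *If $f+\langle\alpha,\cdot\rangle$ is $D$-quasiconvex for every $\alpha\in\mathbb R^n$, then $f$ is $D$-convex.*

(ii) *If $A$ is $D$-monotone, then $A+\alpha$ is $D$-quasimonotone for every $\alpha\in\mathbb R^n$.*

**Proof.** Part (i) is [2, Proposition 2.1] applied on each line, and (ii) is immediate. □

## 3. Properties of the subdifferential

In this section $f:\mathbb R^n\to\mathbb R$ is continuous. Its Clarke subdifferential $\partial f(u)$ consists of the vectors $u^*$ with $\langle u^*,\cdot\rangle\le f^\uparrow(u;\cdot)$, where
$$f^\uparrow(u;v)=\sup_{\varepsilon>0}\ \limsup_{x\to u,\ t\downarrow0}\ \inf_{|w-v|<\varepsilon}\frac{f(x+tw)-f(x)}t .$$
The Fréchet subdifferential $\hat\partial f(u)$ consists of the $u^*$ with $f(u+h)\ge f(u)+\langle u^*,h\rangle-o(|h|)$. The limiting subdifferential $\partial_\ell f$ is the operator whose graph is the closure of the graph of $\hat\partial f$. We use the following facts.

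(a) $\hat\partial f\subset\partial_\ell f\subset\partial f$, and adding $\langle\alpha,\cdot\rangle$ to $f$ translates each of them by $\alpha$. If $u^*\in\hat\partial f(u)$, then $f-\beta$ has a local minimum at $u$ for some $C^1$ function $\beta$ with $\nabla\beta(u)=u^*$ [17, Chapter 8].

(b) If $\varphi$ is Lipschitz near $u$ and $f+\varphi$ has a local minimum at $u$, then $0\in\partial_\ell f(u)+\partial\varphi(u)$ [17, Chapter 10].

(c) If $f(u)<f(v)$, every neighborhood of $[u,v]$ contains a point $x$ with some $x^*\in\partial_\ell f(x)$ such that $\langle x^*,v-u\rangle>0$ (see [18, 20] and [2, Remark 4.4]).

(d) A map from an interval into $\mathbb R^n$ which is differentiable almost everywhere agrees with a $C^1$ map outside a set of arbitrarily small measure [9, Theorem 3.1.16].

We begin with an elementary fact in one variable.

**Lemma 3.1.** *If $\mu$ is continuous on an open interval, then $\partial_\ell\mu(t)\ne\emptyset$ for almost every $t$.*

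**Proof.** On the closure of the set of local minimizers we have $0\in\partial_\ell\mu(t)$. On a component of the complement, $\mu$ attains its minimum over each compact subinterval at an endpoint. So $\mu$ is quasiconcave there, hence monotone on each of at most two subintervals, hence differentiable almost everywhere. □

Given $x\in\mathbb R^n$ and $d\neq0$, we say that $f$ *drops along* $(x,d)$ if there are numbers $a,b$ with
$$0<a<b\qquad\text{and}\qquad f(x+bd)<f(x+ad).\tag{3.1}$$
This condition is open in $(x,d)$ and is unchanged when $d$ is multiplied by a positive number.

**Lemma 3.2.** *Assume (3.1), and let $U$ be an open set containing $[ad,bd]$. There are a compact set $K\subset U\setminus\{0\}$ with $bd\in\operatorname{int}K$, and a $C^1$ function $\psi$ on $\mathbb R^n\setminus\{0\}$ with $\langle\nabla\psi(h),h\rangle>0$ for all $h\neq 0$, such that*
$$f(x+bd)+\psi(bd)<f(x+h)+\psi(h)\qquad\text{for all }h\in K\setminus\operatorname{int}K.\tag{3.2}$$

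**Proof.** We may assume $|d|=1$. Take $c>b$ with $[ad,cd]\subset U$. Choose a $C^1$ function $\chi$ with $\chi'>0$, with $\chi(b)-\chi(a)$ so small and $\chi(c)-\chi(b)$ so large that
$$f(x+bd)+\chi(b)<f(x+re)+\chi(r)\qquad(r=a,c)$$
for $e=d$. These inequalities persist for unit vectors $e$ with $|e-d|\le\delta$, if $\delta$ is small. For small $\delta$ we also have
$$K=\{re\mid a\le r\le c,\ |e|=1,\ |e-d|\le\delta\}\subset U.$$
Put $\psi(re)=\chi(r)+k|e-d|^2$ for $r>0$ and $|e|=1$. If $k$ is large, (3.2) holds also on the lateral boundary $|e-d|=\delta$. Finally, $\langle\nabla\psi(h),h\rangle=|h|\chi'(|h|)>0$. □

The next lemma gives exact mean value points on almost every member of a moving family of cones.

**Lemma 3.3.** *Let $D$ be a hypersurface cone, let $d\in D$, and let $V$ be a neighborhood of $d$. Let $\gamma$ be a $C^1$ curve such that $\gamma'(t_0)\notin T_dD$ and $f$ drops along $(\gamma(t_0),d)$. Then, for almost every $t$ near $t_0$, there exist $h\in D$, a positive multiple of a vector of $V$, and*
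$$y^*\in\partial_\ell f(\gamma(t)+h)\qquad\text{with}\qquad\langle y^*,h\rangle<0 .$$

**Proof.** Shrink $V$ to a small ball around $d$ and put $U=\bigcup_{\lambda>0}\lambda V$. We may assume that $D\cap U$ is closed in $U$, and that $\gamma'(t)\notin T_hD$ for all $h\in D\cap U$ and all $t$ in an open interval $I\ni t_0$. Take $K$ and $\psi$ from Lemma 3.2 with $x=\gamma(t_0)$. The set $K\cap D$ is compact and contains $bd$, so
$$\mu(t)=\min\{f(\gamma(t)+h)+\psi(h)\mid h\in K\cap D\}$$
is continuous. By (3.2), after shrinking $I$, all minimizers lie in $\operatorname{int}K$.

Let $t\in I$ and $\alpha\in\hat\partial\mu(t)$, and let $h$ be a minimizer. The map $(t',h')\mapsto\gamma(t')+h'$ from $I\times D$ to $\mathbb R^n$ is a local $C^1$ diffeomorphism at $(t,h)$. Near that point,
$$f(\gamma(t')+h')\ge\mu(t')-\psi(h'),$$
with equality at $(t,h)$. Hence $\hat\partial f(\gamma(t)+h)$ contains the unique vector $y^*$ such that
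$$\langle y^*,\gamma'(t)\rangle=\alpha,\qquad\langle y^*,e\rangle=-\langle\nabla\psi(h),e\rangle\quad\text{for all }e\in T_hD.\tag{3.3}$$

By Lemma 3.1, for almost every $t\in I$ there are $t_j\to t$ and $\alpha_j\in\hat\partial\mu(t_j)$ converging to some $\alpha$. Along a subsequence, corresponding minimizers converge to some $h\in K\cap D$. The limiting system (3.3) is nonsingular, so the solutions converge to a vector $y^*\in\partial_\ell f(\gamma(t)+h)$ satisfying (3.3). Taking $e=h$ gives $\langle y^*,h\rangle<0$. □

It remains to find a curve to which this can be applied. If a subspace contains no exact mean value point, a suitable curve passes nearby.

**Lemma 3.4.** *Assume (3.1). Let $U$ be an open set containing $[ad,bd]$, let $\varepsilon>0$, and let $P$ be the orthogonal projection onto a subspace $S\ni d$. Then one of the following holds.*

(i) *There are $s\in S\cap U$ and $y^*\in\partial_\ell f(x+s)$ with $\langle y^*,s\rangle<0$.*

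(ii) *There are a $C^1$ curve $\gamma$, a set $T$ of positive measure and constants $\kappa,L>0$ such that, for every $t\in T$, the vector $s(t)=P(\gamma(t)-x)$ satisfies*
$$s(t)\in U,\qquad|\gamma(t)-x-s(t)|\le\varepsilon,\qquad\gamma'(t)\notin S,$$
*and some $y_t^*\in\partial_\ell f(\gamma(t))$ satisfies $|y_t^*|\le L$ and $\langle y_t^*,s(t)\rangle\le-\kappa$.*

**Proof.** Suppose that (i) fails. Take $K$ and $\psi$ from Lemma 3.2, and set
$$\kappa=\tfrac12\min_{h\in K}\langle\nabla\psi(h),h\rangle,\qquad\eta=\frac{\kappa}{\max_{h\in K}|h|},\qquad M=\eta+\max_K|\nabla\psi| .$$
For $s\in K\cap S$ and $p\in S^\perp$ with $|p|\le\varepsilon$, put $g(s,p)=f(x+s+p)+\psi(s)$. For $R\ge0$, let $\Lambda_R$ be the set of such pairs $(s,p)$ for which some $y^*\in\partial_\ell f(x+s+p)$ satisfies
$$|y^*|\le M+R\qquad\text{and}\qquad\langle y^*,s\rangle\le-\kappa .$$
These sets are compact, because $\partial_\ell f$ has closed graph. They contain no pair with $p=0$, because (i) fails.

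Let $s_0$ minimize $g(\cdot,0)$ on $K\cap S$. Using (3.2), choose $\rho\in\,]0,\varepsilon]$ so small that, for $|p|\le\rho$,
$$(s,p)\notin\Lambda_1\ \text{ for all }s,\qquad g(s,p)>g(s_0,0)\ \text{ if }s\notin\operatorname{int}K.\tag{3.4}$$
Put $E=g(s_0,0)-\min g$ and fix $\theta>0$ with $2E\theta<\rho^2$.

For an integer $N\ge1$, let $\tau=\theta/N$ and $p_0=0$. For $j=1,\dots,N$, let $(s_j,p_j)$ minimize
$$g(s,p)+\eta|s-s_{j-1}|+\frac{|p-p_{j-1}|^2}{2\tau}$$
over $s\in K\cap S$, $p\in S^\perp$, $|p|\le\rho$. Write $v_j=(p_j-p_{j-1})/\tau$. Comparing each minimizer with the preceding one and summing, we get
$$g(s_j,p_j)+\sum_{i=1}^j\Big(\eta|s_i-s_{i-1}|+\frac\tau2|v_i|^2\Big)\le g(s_0,0).\tag{3.5}$$
Thus $s_j\in\operatorname{int}K$ by (3.4), and $|p_j|^2\le2E\theta<\rho^2$ by the Cauchy–Schwarz inequality. The constraints are therefore inactive, and (b) yields $e_j\in S$ with $|e_j|\le\eta$ and
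$$-P\nabla\psi(s_j)-e_j-v_j\in\partial_\ell f(x+s_j+p_j).$$
This vector has norm at most $M+|v_j|$, and its product with $s_j$ is at most $-2\kappa+\kappa$. In view of (3.4),
$$(s_j,p_j)\in\Lambda_{|v_j|}\qquad\text{and}\qquad|v_j|>1.\tag{3.6}$$

Let $s^N,p^N,v^N$ be the step functions equal to $s_j,p_j,v_j$ on $](j-1)\tau,j\tau]$. By (3.5), the variation of $s^N$ is at most $E/\eta$, and
$$\int_0^\theta|v^N|^2\le2E,\qquad\Big|p^N(t)-\int_0^tv^N\Big|\le\sqrt{2E\tau}.$$
Pass to a subsequence along which $v^N\to v$ weakly in $L^2$ and, by Helly's theorem, $s^N$ converges pointwise on $]0,\theta]$ to a map $s$ of bounded variation. Then $p^N(t)\to p(t)=\int_0^tv$ for every $t$.

From (3.5) and (3.6) we obtain $g(s(\theta),p(\theta))\le g(s_0,0)-\theta/2$. By the choice of $s_0$, this forces $p(\theta)\ne0$. Hence $p'\neq0$ on a set of positive measure. By Fatou's lemma, $\liminf_N|v^N(t)|<\infty$ for almost every $t$. For such $t$, (3.6) shows that $(s(t),p(t))\in\Lambda_R$ for some integer $R$.

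Consequently, for a fixed $R$, there is a set $T_0$ of positive measure on which $p'(t)\ne0$ and $(s(t),p(t))\in\Lambda_R$. The map $x+s+p$ has bounded variation. By (d), it agrees with a $C^1$ curve $\gamma$ on a set $T\subset T_0$ of positive measure. After removing a null set from $T$, their derivatives agree on $T$ as well, so $\gamma'(t)\notin S$ there. This is (ii), with $L=M+R$. □

## 4. The characterizations

We can now prove the positive results.

**Theorem 4.1.** *Let $D$ be a hypersurface cone and let $f:\mathbb R^n\to\mathbb R$ be continuous. If $\partial f$, or merely $\partial_\ell f$, is $D$-quasimonotone, then $f$ is $D$-quasiconvex.*

**Proof.** Suppose that $f$ is not $D$-quasiconvex. The directions of $D$ along which quasiconvexity fails form a nonempty, relatively open cone $D_0\subset D$.

*Step 1: choice of a direction.* For $d\in D$, consider the subspace
$$W(d)=\{e\in\mathbb R^n\mid e\in T_hD\text{ for all }h\in D\text{ near }d\}.$$
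It is constant along rays, and $W(h)\supset W(d)$ for $h\in D$ near $d$. Choose a unit vector $d\in D_0$ for which $W=W(d)$ has maximal dimension. Then $W(h)=W$ for $h\in D$ near $d$.

Near $d$, write $D=\{d+\xi+\phi(\xi)\nu\}$, where $\xi\in T_dD$ is small, $\nu$ is a unit normal and $\phi(0)=0$. The derivatives of $\phi$ in the directions of $W$ vanish near $0$, so $d+w\in D$ for small $w\in W$. Since $D$ is a cone, it contains a neighborhood of $d$ in the subspace
$$S=W+\mathbb Rd .$$

*Step 2: a first subgradient.* As $d\in D_0$ and $f$ is continuous, there are $z\in\mathbb R^n$ and $a'<b'<a<b$ with
$$f(z+a'd)<f(z+b'd),\qquad f(z+ad)>f(z+bd).$$
Let $\Sigma=[z+ad,z+bd]$. By the first inequality, $f$ drops along $(y,-d)$ for every $y\in\Sigma$. By openness and compactness, there is $\varepsilon\in\,]0,1[$ such that
$$f\text{ drops along }(y,-e)\quad\text{whenever }\operatorname{dist}(y,\Sigma)<3\varepsilon\text{ and }|e-d|<\varepsilon.\tag{4.1}$$
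We also take $\varepsilon$ so small that $f(z'+ad)>f(z'+bd)$ for $|z'-z|<\varepsilon$.

By (c), there are $r\in[a',b']$, $x\in B(z+rd,\varepsilon)$ and $x^*\in\partial_\ell f(x)$ with $\langle x^*,d\rangle>0$. Condition (3.1) holds at $x$ with $a-r$ and $b-r$ in place of $a$ and $b$.

Choose an open neighborhood $U$ of $[(a-r)d,(b-r)d]$, contained in the $\varepsilon$-neighborhood of that segment, such that
$$S\cap U\subset D,\qquad W(h)=W\ \text{ for }h\in D\cap U,$$
$$\langle x^*,h\rangle>0\ \text{ and }\ \big|h/|h|-d\big|<\varepsilon\ \text{ for }h\in U.$$
Apply Lemma 3.4. In case (i) we have $s\in D$ and $\langle x^*,s\rangle>0>\langle y^*,s\rangle$, so $\partial_\ell f$ is not $D$-quasimonotone.

*Step 3: sliding the cone.* In case (ii), let $t_0\in T$ be a density point of $T$, and put
$$\bar s=s(t_0)\in S\cap U,\qquad V=B(-\bar s,\kappa/(2L)).$$
We have $\gamma'(t_0)\notin S$ and $W(\bar s)=W\subset S$. By the definition of $W(\bar s)$, there are vectors $d_1\in D$ arbitrarily close to $\bar s$ with $\gamma'(t_0)\notin T_{d_1}D$. Fix one with $d_1\in U$ and $-d_1\in V$. Since $\operatorname{dist}(\gamma(t_0),\Sigma)<3\varepsilon$, (4.1) shows that $f$ drops along $(\gamma(t_0),-d_1)$.

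Lemma 3.3 now applies to $\gamma$, $-d_1$ and $V$. Because $t_0$ is a density point, its conclusion holds at some $t\in T$ with $|s(t)-\bar s|<\kappa/(2L)$. We obtain $h=\lambda e\in D$, with $\lambda>0$ and $e\in V$, and
$$y^*\in\partial_\ell f(\gamma(t)+h)\qquad\text{with}\qquad\langle y^*,h\rangle<0 .$$
But $y_t^*\in\partial_\ell f(\gamma(t))$ satisfies
$$\langle y_t^*,h\rangle\ge\lambda\big(\kappa-L|e+s(t)|\big)>0 .$$
Again $\partial_\ell f$ is not $D$-quasimonotone. By (a), neither is $\partial f$. □

**Remark 4.2.** Three examples mark the limits of this theorem. In each, $D$ is the horizontal axis of $\mathbb R^2$ without the origin.

(1) *The converse fails, even for Lipschitz functions.* The function
$$f(x,y)=\min\{x^+,y^+\}-\min\{(x-1)^+,(-y)^+\}$$
is monotone on each horizontal line. Yet $(1,0)\in\partial f(0,0)$ and $(-1,0)\in\partial f(1,0)$.

(2) *The extended-valued lower semicontinuous functions of [2] cannot be admitted.* Let $f$ be $0$ on the closed unit discs centered at $(2,1)$ and $(-2,-1)$, and $+\infty$ elsewhere. Only one horizontal line meets both discs, and it does so at points with vertical normals. So $\partial f$ is $D$-monotone, while $f$ is not $D$-quasiconvex.

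(3) *The Fréchet subdifferential does not suffice*, in contrast with [2, Remark 4.4]. The function $\beta(y)=\sum_{k\ge0}2^{-k}\operatorname{dist}(2^ky,\mathbb Z)$ has no Fréchet subgradient at a nondyadic point $y$ (compare [10]). Indeed, for infinitely many $k$, $\beta(y)$ exceeds by at least $2^{-k-2}$ the chord over the dyadic interval of length $2^{-k}$ containing $y$. Now put
$$f(x,y)=\min\{\beta(y)+x,\ \beta(y+1/3)-x\}.$$
On any given horizontal line, all Fréchet subgradients of $f$ have the same first component. Thus $\hat\partial f$ is $D$-monotone, but $f$ is not $D$-quasiconvex.

For convexity we obtain an equivalence, and a single piece of hypersurface takes care of all the other directions in the cone.

**Theorem 4.3.** *Let $D$ be a cone containing a hypersurface cone $H$, and let $f:\mathbb R^n\to\mathbb R$ be continuous. Then $\partial f$ is $D$-monotone if and only if $f$ is $D$-convex.*

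**Proof.** Let $f$ be $D$-convex and let $h=v-u\in D$. For $0<t\le1$ we have $(f(x+th)-f(x))/t\le f(x+h)-f(x)$. By continuity, $f^\uparrow(u;h)\le f(v)-f(u)$. Likewise $f^\uparrow(v;-h)\le f(u)-f(v)$. These two inequalities give $D$-monotonicity.

Conversely, let $\partial f$ be $D$-monotone. Theorem 4.1 and Proposition 2.1 give the following statement in every dimension $n\ge2$:

$(*)$ A continuous function whose limiting subdifferential is monotone along a hypersurface cone is convex along that cone.

Thus $f$ is $H$-convex. The span $Y$ of $H$ has dimension at least $n-1$, and $f$ is convex along each vector of a basis of $Y$. Since $f$ is locally bounded, for each bounded set there is a constant $k$ such that
$$|f(x+y)-f(x)|\le k|y|\tag{4.2}$$
for $x$ in that set and $y\in Y$ with $|y|\le1$.

Let $d\in D$ and $z\in\mathbb R^n$. Choose a two-dimensional subspace $\Pi\ni d$ with $\Pi+Y=\mathbb R^n$, and a linear projection $Q$ onto $\Pi$ whose kernel lies in $Y$. Let $\varphi$ be the restriction of $f$ to $z+\Pi$. Given $\xi\in\hat\partial\varphi(x)$, take a $C^1$ function $\beta$ on $z+\Pi$ as in (a). By (4.2), the function
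$$y\mapsto f(y)-\beta(x+Q(y-x))+k|(I-Q)(y-x)|$$
has a local minimum at $x$. By (b), $\partial_\ell f(x)$ contains a vector $Q^{\mathsf T}\xi+(I-Q)^{\mathsf T}e$ with $|e|\le k$. This vector acts on $\Pi$ as $\xi$ does.

Since $k$ is locally uniform, we may pass to limits: every element of $\partial_\ell\varphi(x)$ is the restriction to $\Pi$ of an element of $\partial_\ell f(x)$. Hence $\partial_\ell\varphi$ is monotone along $\mathbb Rd\setminus\{0\}$, which is a hypersurface cone of $\Pi$. By $(*)$, $f$ is convex on $z+\mathbb Rd$. □

## 5. The counterexamples

Below dimension $n-1$ both implications fail, and no modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ restores them.

**Theorem 5.1.** *Let $D$ be a cone with $\mathcal H^{n-1}(D)=0$. Let $g:\mathbb R^n\to\mathbb R$ be Lipschitz, let $\varepsilon>0$, and let $\omega:\,]0,\infty[\,\to\,]0,\infty[$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a continuous function $f$ such that $g\le f\le g+\varepsilon$, the difference $f-g$ has modulus of continuity $\omega$, and*
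$$v-u\notin D\qquad\text{for all }u,v\in\operatorname{dom}\partial f.$$
*In particular, $\partial f$ is $D$-monotone. If $g=-|\cdot|$ and $\varepsilon<1$, then $f$ is quasiconvex on no line through the origin.*

**Proof.** The set $D$ is Lebesgue null. So is $J+D$ for every segment $J$, because the projection of $D$ along $J$ is null in $\mathbb R^{n-1}$.

For $k\ge0$ put $L_k=\operatorname{Lip}(g)+1+k$. Choose $\delta_k\in\,]0,1]$ so small that $\eta_k=6L_k\delta_k$ satisfies
$$\eta_k\le2^{-k-1}\varepsilon,\qquad\min\{\eta_k,2L_kt\}\le2^{-k-1}\omega(t)\quad\text{for all }t>0.\tag{5.1}$$
Let $N_k$ be a lattice such that every point of $\mathbb R^n$ is within $\delta_k$ of it.

*Step 1: the construction.* Set $f_{-1}=g$. We build sets $G_0\subset G_1\subset\cdots\subset\mathbb R^n\times\mathbb R$ and functions
$$f_k(x)=\inf\{r+L_k|x-y|\mid(y,r)\in G_k\}$$
with the following two properties:

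(A) $r\ge f_{k-1}(y)$ for all $(y,r)\in G_k$;

(B) for each $a\in N_k$ there is $(q,r)\in G_k$ with $|q-a|\le\delta_k$ and $r\le f_{k-1}(a)+3L_k\delta_k$.

By induction, they imply that $f_k$ is finite and $L_k$-Lipschitz, and that
$$f_{k-1}\le f_k\le f_{k-1}+\eta_k.\tag{5.2}$$

At stage $0$, enumerate $N_0$. For each $a\in N_0$ in turn, choose a point $q\in B(a,\delta_0)$ which differs from no earlier choice by a vector of $D$. Call these points *roots*, and let $G_0$ consist of the pairs $(q,g(q))$. Properties (A) and (B) hold.

At stage $k\ge1$, start from $G_{k-1}$ and treat each $a\in N_k$ in turn. Choose $(y,r)\in G_{k-1}$ with
$$r+L_{k-1}|a-y|\le f_{k-1}(a)+\delta_k.\tag{5.3}$$
Let $\Gamma$ be the union of the roots and of the countably many segments chosen so far, at this stage or earlier. Then $\Gamma+D$ is null. By polar coordinates at $y$, we can choose $q\in B(a,\delta_k)\setminus\{y\}$ such that $q-y\notin D$ and the segment $J=[y,q]$ meets $\Gamma+D$ in a set of length zero.

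Take relatively open subsets $O_1,O_2,\dots$ of $J$, each containing $J\cap(\Gamma+D)$, whose lengths have sum at most $\delta_k$. Define on $J$ the weight
$$w_J=L_{k-1}+\sum_i\mathbf 1_{O_i}.$$
It is lower semicontinuous and integrable, and
$$w_J=+\infty\quad\text{on }J\cap(\Gamma+D).\tag{5.4}$$
Add the arc
$$\Big\{\Big(z,\ r+\int_{[y,z]}w_J\,d\mathcal H^1\Big)\ \Big|\ z\in J\Big\}.$$
Let $G_k$ be the union of $G_{k-1}$ and all these arcs.

Property (A) holds on $G_{k-1}$ by the definition of $f_{k-1}$, and on the new arcs because $w_J\ge L_{k-1}$. By (5.3), the height of the arc at $q$ is at most $f_{k-1}(a)+(L_{k-1}+2)\delta_k$, which gives (B).

Moreover, $r\ge g(y)$ and $f_{k-1}(a)\le g(a)+\varepsilon$, so (5.3) gives $|a-y|\le\varepsilon+1$. The segments of each stage therefore form a locally finite family. The set of roots is also locally finite.

*Step 2: the limit.* By (5.1) and (5.2), the $f_k$ converge uniformly to a function $f$ with $g\le f\le g+\varepsilon$. Each difference $f_k-f_{k-1}$ is $2L_k$-Lipschitz with values in $[0,\eta_k]$. Summing (5.1) shows that $f-g$ has modulus $\omega$.

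Let $G=\bigcup_kG_k$. By (A), $r\ge f(y)$ for all $(y,r)\in G$. By (B), for each $y\in\mathbb R^n$ there are
$$(q_k,r_k)\in G\quad\text{with}\quad q_k\to y,\qquad\limsup_kr_k\le f(y).\tag{5.5}$$

*Step 3: the domain of $\partial f$.* Let $F$ be the union of the set of roots and of all the sets $\{z\in J\mid w_J(z)<\infty\}$. No two points of $F$ differ by a vector of $D$. For two roots, or two points of the same segment, this was arranged directly. In the remaining cases, apply (5.4) to the segment chosen last. It therefore suffices to show that $\partial f(x)=\emptyset$ for $x\notin F$.

Fix such an $x$ and let $R>0$. We have $w_J\ge R$ for the segments of all but finitely many stages. For the other segments, the sets $\{w_J\le R\}$ are compact, miss $x$, and form a locally finite family. Hence there is $\rho>0$ such that $B(x,2\rho)$ contains no root and
$$w_J\ge R\quad\text{on }J\cap B(x,2\rho),\quad\text{for every }J.$$

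Let $(y,r)\in G$ with $y\in B(x,\rho)$, and let $0<t<\rho$. By descending along finitely many arcs we can travel from $(y,r)$ to $G_0$. The projection of this path ends at a root, so it has length greater than $t$. Its initial part of length $t$ stays in $B(x,2\rho)$, and over that part the height falls by at least $Rt$. Thus $f(y')\le r-Rt$ for some $y'$ with $|y'-y|\le t$. By (5.5) and compactness,
$$\min_{|y'-y|\le t}f(y')\le f(y)-Rt\qquad\text{for all }y\in B(x,\rho),\ 0<t<\rho.$$
It follows that, for every $\sigma>0$,
$$\limsup_{y\to x,\ t\downarrow0}\ \inf_{|w|<\sigma}\frac{f(y+tw)-f(y)}t\le-\frac{R\sigma}2 .$$
As $R$ is arbitrary, $f^\uparrow(x;0)=-\infty$, and so $\partial f(x)=\emptyset$.

Finally, if $g=-|\cdot|$ and $\varepsilon<1$, then $f(0)\ge0>f(\pm e)$ for every unit vector $e$. □

With $\omega(t)=t\log(2+1/t)$, these counterexamples are locally Hölder of every exponent less than one. Combining them with Section 4, we obtain the announced threshold.

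**Corollary 5.2.** *Let $D\subset\mathbb R^n$ be a nonempty semialgebraic cone.*

(i) *$D$-monotonicity of $\partial f$ is equivalent to $D$-convexity for all continuous $f$ if and only if $\dim D\ge n-1$.*

(ii) *Suppose that $D$ has the same dimension near each of its points. Then $D$-quasimonotonicity of $\partial f$ implies $D$-quasiconvexity for all continuous $f$ if and only if $\dim D\ge n-1$.*

**Proof.** If $\dim D\le n-2$, apply Theorem 5.1. Otherwise, the intersection of $D$ with the unit sphere is a finite union of $C^1$ manifolds, one of which has dimension at least $n-2$. A small $(n-2)$-dimensional piece of it generates a hypersurface cone in $D$, and Theorem 4.3 gives (i). Under the hypothesis of (ii), such cones have dense union in $D$. Theorem 4.1 and continuity then give the conclusion. □

In particular, for continuous functions, monotonicity of $\partial f$ along the corresponding directions characterizes:

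- separate convexity on $\mathbb R^n$ if and only if $n\le2$;
- convexity in $x$ of $f(x,z)$, where $x\in\mathbb R^m$, $z\in\mathbb R^k$ and $m,k\ge1$, if and only if $k=1$;
- rank-one convexity on $m\times k$ matrices, where $m,k\ge2$, if and only if $m=k=2$.

For the last case, recall that the rank-one matrices form a manifold of codimension $(m-1)(k-1)$.

We can also say how few directions are needed in the two theorems of [2] themselves.

**Corollary 5.3.** *Among the cones $D\subset\mathbb R^n$ such that every continuous function with $D$-monotone Clarke subdifferential is convex, the least Hausdorff dimension is $n-1$. The same holds with "quasimonotone" and "quasiconvex" in place of "monotone" and "convex".*

**Proof.** Theorem 5.1 excludes smaller dimensions. The union of the rational hyperplanes, without the origin, is dense and has dimension $n-1$. It has both properties, by Theorems 4.1 and 4.3 and continuity. □

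**Remark 5.4.** For $n\ge4$, the hypersurface in Theorem 4.3 cannot be replaced by a set that is merely large in measure. The set $F$ in the proof of Theorem 5.1 lies in countably many segments, so its chords generate a cone of dimension at most $3$. The complementary cone has full Lebesgue measure, and $\partial f$ is monotone along it. Note also that Lemmas 3.3 and 3.4 rely on compactness, and we make no claim about Theorems 4.1 and 4.3 in infinite dimensions.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré: Gradient Flows in Metric Spaces and in the Space of Probability Measures, Birkhäuser, Basel, 2005.

[2] D. Aussel, J.-N. Corvellec, M. Lassonde: Subdifferential characterization of quasiconvexity and convexity, J. Convex Anal. 1 (1994), 195–201.

[3] D. Aussel, J.-N. Corvellec, M. Lassonde: Mean value property and subdifferential criteria for lower semicontinuous functions, Trans. Amer. Math. Soc. 347 (1995), 4147–4161.

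[4] J. Benoist: Intégration du sous-différentiel proximal: un contre exemple, Canad. J. Math. 50 (1998), 242–265.

[5] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley-Interscience, New York, 1983.

[6] R. Correa, A. Jofré, L. Thibault: Subdifferential monotonicity as characterization of convex functions, Numer. Funct. Anal. Optim. 15 (1994), 531–535.

[7] B. Dacorogna: Direct Methods in the Calculus of Variations, 2nd ed., Springer, New York, 2008.

[8] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: Curves of descent, SIAM J. Control Optim. 53 (2015), 114–138.

[9] H. Federer: Geometric Measure Theory, Springer, New York, 1969.

[10] P. Góra, R. J. Stern: Subdifferential analysis of the Van der Waerden function, J. Convex Anal. 18 (2011), 699–705.

[11] A. Hassouni: Sous-différentiels des fonctions quasi-convexes, Thèse de 3e Cycle, Université Paul Sabatier, 1983.

[12] P. D. Khanh, M. Lassonde: Linear perturbations of quasiconvex functions and convexity, arXiv:1502.03897 (2015).

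[13] D. T. Luc: Characterizations of quasiconvex functions, Bull. Austral. Math. Soc. 48 (1993), 393–406.

[14] J. Matoušek, P. Plecháč: On functional separately convex hulls, Discrete Comput. Geom. 19 (1998), 105–130.

[15] A. Mielke, T. Roubíček: Rate-Independent Systems: Theory and Application, Springer, New York, 2015.

[16] R. A. Poliquin: Subgradient monotonicity and convex functions, Nonlinear Anal. 14 (1990), 305–317.

[17] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin, 1998.

[18] L. Thibault, D. Zagrodny: Integration of subdifferentials of lower semicontinuous functions on Banach spaces, J. Math. Anal. Appl. 189 (1995), 33–58.

[19] V. D. Thinh, T. D. Chuong, X. Qin: Non-subdifferentiability optimality and mean value theorems via new relative subdifferentials, arXiv:2410.10065 (2024).

[20] D. Zagrodny: Approximate mean value theorem for upper subderivatives, Nonlinear Anal. 12 (1988), 1413–1428.

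[21] D. Zagrodny: General sufficient conditions for the convexity of a function, Z. Anal. Anwendungen 11 (1992), 277–283.
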